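# Measuring and detecting changes in the extent of occurrence: exact minimax rates for comparing two supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent samples of size $n$ come from unknown, possibly different densities with supports $S,T\subset\mathbb R^d$, $d\ge2$. The supports satisfy a rolling condition, and each density is Lipschitz and bounded below on its support. We prove that the minimax rate for estimating the volumes of $S\cap T$, $S\setminus T$ and $S\triangle T$ is $n^{-3/(d+2)}$. We also find the smallest distance in measure at which $S=T$ can be rejected. It is $n^{-3/4}(\log n)^{-1/4}$ in the plane and $n^{-(4d+10)/((d+1)(d+6))}$ for $d\ge3$. These rates are polynomially faster than the rate at which either support can be reconstructed. The lower bounds hold even for uniform samples on convex sets of equal volume. If the densities are merely bounded above and below, the polynomial gain disappears.

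## 1. Introduction

The extent of occurrence (EOO) of a species is often computed in order to be compared with another one. A conservation agency needs to know whether a range has moved between two surveys and how much of it has been lost. An ecologist needs to know how much territory two populations share. In practice a hull is drawn around each set of records and the hulls are overlaid. Burgman and Fox (2003) showed by simulation that trends estimated from hulls are distorted by sample size and by the distribution of sampling effort. For overlap indices, see Fieberg and Kochanny (2005) and Winner et al. (2018).

Rodríguez-Casal and Saavedra-Nieves (2019) modelled the EOO as the support of an unknown Lipschitz density and reconstructed it with a data-driven $r$-convex hull. After overlaying the reconstructions for two consecutive years of plant records from the Azores, they suggested such comparisons as a tool for detecting temporal change. They gave no theory for this step. Here we determine, in their model, how accurately a change can be measured and how small a change can be detected.

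The one-sample problem is well understood. The $r$-convex hull recovers a smooth support with error $n^{-2/(d+1)}$ in measure (Rodríguez-Casal, 2007, up to a logarithm; Arias-Castro et al., 2019), and this order is optimal (Mammen and Tsybakov, 1995). The overlay inherits this error, since for $S=T$ the intersection of the two hulls misses everything that either hull misses. The volume of one support is easier to estimate. Under uniform sampling its minimax rate is $n^{-(d+3)/(2d+2)}$ (Gayraud, 1997; Baldin and Reiß, 2016; Arias-Castro et al., 2019).

The closest work on comparisons is Reiß and Wahl (2019). They consider a Poisson process bounded by a curve of Hölder exponent at most one. They show that its $L^1$ distance to a *known* curve can be estimated and tested at the same rate as the area. Two-sample tests for densities (see Arias-Castro et al., 2018) address a different hypothesis, because they reject when only the sampling effort has changed. We know of no optimal rates for comparing two unknown supports, even uniformly sampled convex ones.

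When both supports are unknown, two further rates appear. They are the last two rows of the following table, where $\mu$ denotes Lebesgue measure.

| Problem | $d=2$ | $d\ge3$ |
|---|---|---|
| Reconstructing $S$ | $n^{-2/3}$ | $n^{-2/(d+1)}$ |
| Estimating $\mu(S)$, uniform data | $n^{-5/6}$ | $n^{-(d+3)/(2d+2)}$ |
| Estimating $\mu(S\cap T)$ or $\mu(S\setminus T)$ | $n^{-3/4}$ | $n^{-3/(d+2)}$ |
| Testing $S=T$ | $n^{-3/4}(\log n)^{-1/4}$ | $n^{-(4d+10)/((d+1)(d+6))}$ |

Section 2 presents the model and some pilot estimators. The estimator of the shared area is given in Section 3, and the test in Section 4. Section 5 states the matching lower bounds, and Section 6 discusses what remains open. Proofs are collected in Section 7, and three auxiliary lemmas in Section 8.

## 2. Mathematical tools

### 2.1. About the assumptions on supports and densities

Let $B_t(z)$ and $B_t[z]$ be the open and closed balls with centre $z$ and radius $t$, and let $w_d=\mu(B_1[0])$. We write $d_H$ for the Hausdorff distance and $d_\mu(S,T)=\mu(S\triangle T)$. The $r$-convex hull $C_r(A)$ is the complement of the union of all open balls of radius $r$ that miss $A$.

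Fix $d\ge2$, $r>0$, $L\ge0$ and $0<f_0<f_1$ with $f_0w_dr^d<1$. The last inequality leaves room for supports larger than a ball of radius $r$.

**Definition 2.1.** $\mathcal F$ is the class of densities $f$ with compact support $S$ that satisfy the following conditions.

**(R)** For every $a\in\partial S$ there is a unit vector $\nu(a)$ such that $B_r(a-r\nu(a))\subset S$ and $B_r(a+r\nu(a))\cap S=\emptyset$.

**(F)** On $S$, the function $f$ is $L$-Lipschitz and $f_0\le f\le f_1$.

We observe independent i.i.d. samples $\mathcal X_n$ and $\mathcal Y_n$ from $f,g\in\mathcal F$, whose supports are $S$ and $T$. No relation between $f$ and $g$ is assumed. The letters $c,C$ denote positive constants that do not depend on $n,f,g$. All bounds are meant for large $n$, uniformly over $\mathcal F$.

We use three standard consequences of (R) and of $\mu(S)\le1/f_0$; see Federer (1959) and Walther (1999).

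**(G1)** We have $C_r(S)=S$, and each point of $S$ lies in a closed ball of radius $r$ contained in $S$. For $a\in\partial S$,
$$\Big\{z:\langle z-a,\nu(a)\rangle\le-\tfrac{\|z-a\|^2}{2r}\Big\}\subset S\subset\Big\{z:\langle z-a,\nu(a)\rangle\le\tfrac{\|z-a\|^2}{2r}\Big\}.$$

**(G2)** Let $a\in\partial S$ and let $u$ be a unit vector with $\|u-\nu(a)\|\le1/4$. Inside $B_c(a)$, the set $S$ is the hypograph, in direction $u$, of a function with $C$-Lipschitz gradient. At $a$ this gradient has norm at most $C\|u-\nu(a)\|$.

**(G3)** For $t\le r$, the set $S$ is covered by $Ct^{-d}$ balls of radius $t$, and $\partial S$ by $Ct^{1-d}$ such balls.

### 2.2. About the pilot estimators

In the constructions we suppose that each sample has $3n$ points, which affects only constants. The samples are split into blocks $\mathcal X^0,\mathcal X^1,\mathcal X^2$ and $\mathcal Y^0,\mathcal Y^1,\mathcal Y^2$ of size $n$. Put
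$$\ell=n^{-1/(d+1)},\qquad N=\ell^{1-d}=n\ell^2,\qquad b=n^{-1/(d+2)},\qquad\Lambda=\log^2n.$$
The pilot supports are $\hat S=C_r(\mathcal X^0)\subset S$ and $\hat T=C_r(\mathcal Y^0)\subset T$.

**Definition 2.2.** Form the histogram of $\mathcal X^0$ on a grid of cubes of diameter $b$. Let $\hat f(z)$ be its largest value on the cubes contained in $B_{3b}[z]$, truncated to $[f_0,f_1]$. Define $\hat g$ from $\mathcal Y^0$ in the same way.

Taking a maximum removes the downward bias at the edge of the support.

### 2.3. About the orientation of the boundary

Partition $\mathbb R^d$ into a grid of cubes $Q$ of diameter $\ell$, with centres $c_Q$. Let $K=20\sqrt d$.

**Definition 2.3.** For a unit vector $u$, let
$$M_Q(u)=\max\{\langle X-c_Q,u\rangle:X\in\mathcal X^0\cap B_{K\ell}[c_Q]\},$$
with $M_Q=0$ if there is no such point. Let $u_Q$ be a measurably chosen minimizer of $M_Q$, and put $p_Q=c_Q+M_Q(u_Q)u_Q$. The *$Q$-coordinates* $(x,y)$ of a point $z$ are given by
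$$z=p_Q+\ell x+\ell^2y\,u_Q,\qquad x\in u_Q^\perp\cong\mathbb R^{d-1},\quad y\in\mathbb R.$$

Near $\partial S$, the point $p_Q$ estimates a boundary point and $u_Q$ estimates the normal there. Note that $dx\,dy=n\,dz$. This parabolic scaling is familiar from the approximation of curved edges (Candès and Donoho, 2004).

## 3. A new estimator for the shared area

We first estimate the restriction of $\mu$ to $S$ by the random measure
$$\hat\mu_S(D)=\mu(D\cap\hat S)+\frac1n\sum_{X\in\mathcal X^1}\frac{\mathbb I\{X\in D\setminus\hat S\}}{\hat f(X)},$$
and we define $\hat\mu_T$ likewise. This correction by sample splitting goes back to Korostelev and Tsybakov (1993) and Gayraud (1997). The two measures are then multiplied on a partition, as is usual for quadratic functionals (Bickel and Ritov, 1988; Laurent, 1996). Our cells are thin plates aligned with the estimated boundary, so small that most of them contain no observation.

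**Definition 3.1.** Let $h=N^{-1/(d+2)}$. Cut each cube $Q$ along the grid of side $h$ in $Q$-coordinates, and let $\Pi$ be the family of all resulting pieces of positive volume. Define
$$\hat\theta_n=\min\Big\{\frac1{f_0},\ \sum_{D\in\Pi}\frac{\hat\mu_S(D)\,\hat\mu_T(D)}{\mu(D)}\Big\}.$$

**Theorem 3.2.** *We have*
$$\sup_{f,g\in\mathcal F}\Big(\mathbb E\big(\hat\theta_n-\mu(S\cap T)\big)^2\Big)^{1/2}\le Cn^{-3/(d+2)}.$$
*The same bound holds for $\min\{1/f_0,\hat\mu_S(\mathbb R^d)\}$ as an estimator of $\mu(S)$. Hence $\mu(S\setminus T)$, $\mu(S\cup T)$ and $d_\mu(S,T)$ can also be estimated at this rate.*

**Remark 3.3.** The radius enters only through the pilot supports. The proof needs only that $C_{r'}(\mathcal X^0)\subset\hat S\subset S$ for a fixed $r'>0$, and likewise for $T$. For fixed nonconvex supports, the data-driven hulls of Rodríguez-Casal and Saavedra-Nieves (2019) have this property with probability tending to one. With those hulls the rate holds in probability without knowledge of $r$.

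## 4. A new test for equality of supports

Consider the problem
$$H_0:S=T\qquad\text{versus}\qquad H_1(\rho):d_\mu(S,T)\ge\rho,$$
where $f$ and $g$ may differ under $H_0$. Put
$$\eta=\begin{cases}(N\log n)^{-1/4},&d=2,\\ N^{-2/(d+6)},&d\ge3,\end{cases}\qquad\rho_n=\eta\ell^2=\begin{cases}n^{-3/4}(\log n)^{-1/4},&d=2,\\ n^{-\frac{4d+10}{(d+1)(d+6)}},&d\ge3.\end{cases}$$
Let $\mathcal H$ be the set of numbers $2^{-j}$ in $[\eta,\sqrt\eta)$ if $d=2$, and in $[\sqrt\eta/2,\sqrt\eta)$ if $d\ge3$. Its cardinality $J$ is of order $\log n$ in the first case and equals one in the second. In both cases,
$$JN\eta^{(d+6)/2}\asymp1.\tag{1}$$
Let $\lambda=\Lambda^3\sqrt\eta$, $I=[-1,1]^{d-1}$ and $W=I\times[-H,H]$, where $H$ is a positive integer. Let $\hat{\mathcal Q}$ be the family of cubes with $d(c_Q,\partial\hat S)\le\ell$.

**Definition 4.1.** For $i=1,2$ and a set $D$ written in $Q$-coordinates, put
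$$\hat w_{Q,i}(D)=\frac{\#(\mathcal X^i\cap D)}{\hat f(c_Q)}-\frac{\#(\mathcal Y^i\cap D)}{\hat g(c_Q)}.$$
Let $\mathcal D_h$ be the partition of $W$ into dyadic cubes of side $h$, and define
$$U_n=\sum_{Q\in\hat{\mathcal Q}}\ \sum_{h\in\mathcal H}h^{1-d}\sum_{D\in\mathcal D_h}\ \prod_{i=1}^2\big[\hat w_{Q,i}(D)-\hat w_{Q,i}(D-(0,\lambda))\big].$$
Given $t>0$, reject $H_0$ if $d_H(\hat S,\hat T)>\Lambda^2\ell^2$ or $U_n>tJN\eta^2$.

The difference in the normal direction cancels most of the error made in estimating the densities. In the plane, all scales in $\mathcal H$ carry comparable information, and pooling them produces the logarithmic gain.

**Theorem 4.2.** *For every $\alpha\in(0,1)$ there are constants $H$, $t$ and $C_\alpha$, depending only on $\alpha$ and $\mathcal F$, such that for large $n$ and all $f,g\in\mathcal F$:*

*(a) if $S=T$, the test rejects with probability at most $\alpha$;*

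*(b) if $d_\mu(S,T)\ge C_\alpha\rho_n$, it rejects with probability at least $1-\alpha$.*

## 5. Optimality of the resulting rates

Let $\mathcal U$ be the set of pairs $(f,g)\in\mathcal F^2$ of uniform densities on convex sets of equal volume.

**Theorem 5.1.** *Let $\theta$ be any of $\mu(S\cap T)$, $\mu(S\setminus T)$, $\mu(S\cup T)$ and $d_\mu(S,T)$. There is $c>0$ such that, for large $n$, every estimator $\tilde\theta$ satisfies*
$$\sup_{(f,g)\in\mathcal U}\mathbb P\big(|\tilde\theta-\theta|\ge cn^{-3/(d+2)}\big)\ge\frac14.$$

**Theorem 5.2.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For large $n$ and any test of $H_0$ against $H_1(c_\alpha\rho_n)$, the two maximal error probabilities over $\mathcal U$ add up to at least $1-\alpha$.*

So an unknown Lipschitz sampling effort costs nothing in either rate. Some regularity of the densities is nevertheless necessary.

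**Proposition 5.3.** *Remove the Lipschitz requirement from (F). Then $d_\mu(\hat S,\hat T)$ estimates $d_\mu(S,T)$ with expected error at most $Cn^{-2/(d+1)}$. On the other hand, for every $\gamma>0$, the minimal sum of the maximal error probabilities for testing $H_0$ against $H_1(n^{-2/(d+1)-\gamma})$ tends to one.*

## 6. Conclusions and open problems

A change in the EOO can be measured and detected well below the resolution at which the ranges can be mapped. It is also strictly harder than estimating the area of one uniformly sampled range. The lower bounds locate the difficulty in boundaries that cross each other many times within the band where neither can be located.

Our results concern rates. The constants in the test have not been optimized, and calibration in small samples needs separate study. Three further problems remain open: samples of very different sizes, Hölder densities between the two regimes treated here, and the area shared by three or more ranges.

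## 7. Proofs

We call $Q$ a *boundary cube* of $S$ if $d(c_Q,\partial S)\le2\ell$. By (G3) there are at most $CN$ of them. Lemma 8.1 attaches to each one a variable $Z_Q\ge1$ that controls the local pilot error. Let $\mathcal E$ be the event of that lemma, required for both pilot blocks. The symbols $\mathbb E_0$ and $\operatorname{Var}_0$ denote moments conditional on the pilot blocks, on $\mathcal E$.

We shall use the following fact twice. Let $\xi_1,\xi_2$ be independent centred random signed measures with $\mathbb E(\int\varphi\,d\xi_i)^2\le\int\varphi^2dm_i$ for all $\varphi$. Conditioning on $\xi_2$ and applying Fubini's theorem gives, for a kernel $k$ of finite rank,
$$\mathbb E\Big(\iint k\,d\xi_1d\xi_2\Big)^2\le\iint k^2\,dm_1dm_2.\tag{2}$$

### Proof of Theorem 3.2

Let $\bar Z=N^{-1}\sum Z_Q$, where the sum runs over the boundary cubes of $S$ and those of $T$. By Lemma 8.1, $\mathbb E(\bar Z^2\mathbb I_{\mathcal E})\le C$.

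Let $Q$ be a boundary cube of $S$. By Lemma 8.1(a) and (b), the set $Q\cap(S\setminus\hat S)$ lies in a slab orthogonal to $u_Q$ of width $CZ_Q\ell^2$. The analogous statement holds for $T$. Hence
$$\mu(S\setminus\hat S)+\mu(T\setminus\hat T)\le C\bar Z\ell^2,\qquad\#\{D\in\Pi:D\text{ meets }S\setminus\hat S\}\le C\bar ZNh^{-d}.\tag{3}$$

By (G2) and Lemma 8.1(a), in $Q$-coordinates $S$ is locally the hypograph of a function $\phi$ with $C$-Lipschitz gradient, and
$$|\phi|+\|\nabla\phi\|\le CZ_Q\quad\text{on }I.\tag{4}$$
Thus $\partial S$ meets at most $CZ_Q$ cells in each of the $Ch^{1-d}$ columns of $Q$, and each cell has volume at most $h^d/n$. Let $P$ be the operator that averages over the cells of $\Pi$. Since $\mathbb I_S$ is constant on every cell that misses $\partial S$,
$$\|P\mathbb I_S-\mathbb I_S\|_1\le C\bar ZNh/n=C\bar Zh\ell^2.\tag{5}$$

Write $\hat\mu_S=w_S\,\mu+\xi_S$, where $w_S=\mathbb I_{\hat S}+(f/\hat f)\mathbb I_{S\setminus\hat S}$. The measure $\xi_S$ is conditionally centred, and
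$$\mathbb E_0\Big(\int\varphi\,d\xi_S\Big)^2\le\frac Cn\int_{S\setminus\hat S}\varphi^2\,d\mu.\tag{6}$$
Use the same notation for $T$. Since $b\log n=o(h)$, Lemma 8.1(c) and (3) give
$$\|w_S-\mathbb I_S\|_1+\|w_T-\mathbb I_T\|_1\le C\bar Zh\ell^2.\tag{7}$$

Put $k(z,z')=\sum_D\mathbb I_D(z)\mathbb I_D(z')/\mu(D)$. The sum in Definition 3.1 equals
$$\int(Pw_S)w_T\,d\mu+\int Pw_T\,d\xi_S+\int Pw_S\,d\xi_T+\iint k\,d\xi_Sd\xi_T.$$
The functions $w_S,w_T$ are bounded and $P$ is a contraction in $L^1$. By (5) and (7), the first term is therefore within $C\bar Zh\ell^2$ of $\mu(S\cap T)$. By (3) and (6), each of the next two terms has second moment at most
$$C\bar Z\ell^2/n=C\bar Z\ell^4/N\le C\bar Zh^2\ell^4.$$
By (2), (3) and (6), the last term has second moment at most
$$\frac C{n^2}\sum_{D\in\Pi}\frac{\mu(D\cap(S\setminus\hat S))}{\mu(D)}\le\frac{C\bar ZN}{n^2h^d}=\frac{C\bar Z\ell^4}{Nh^d}=C\bar Zh^2\ell^4.$$

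Truncation at $1/f_0$ does not increase the error, and it bounds the error outside $\mathcal E$. As $h\ell^2=n^{-3/(d+2)}$, the first claim follows. The claim about $\mu(S)$ follows from (3), (6) and (7). ∎

### Proof of Theorem 4.2

Choose $z_0$ so that $\mathbb P(Z_Q>z_0)\le\alpha/8$. Choose $H$ so that the bound in (4) is at most $H-1$ when $Z_Q\le z_0$. From now on constants may depend on $\alpha$. Put $s_n=JN\eta^2$, which tends to infinity, and $\delta=2\Lambda^2\ell^2$.

By Lemma 8.1(b), on $\mathcal E$ the Hausdorff criterion does not reject if $S=T$, and it rejects if $d_H(S,T)>\delta$. It remains to study $U_n$ when $d_H(S,T)\le\delta$.

*Step 1: both supports are hypographs.* We claim that every point of $S\triangle T$ is within $3\delta$ of $\partial S$. This is clear for $T\setminus S$. If $z\in S\setminus T$, let $a'$ be its nearest point in $T$. The point $a'+2\delta\nu_T(a')$ is at distance $2\delta$ from $T$, so it is outside $S$. It is also within $3\delta$ of $z$, which proves the claim.

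For $a\in\partial S$, it follows that $a-4\delta\nu_S(a)\in T$ and $a+4\delta\nu_S(a)\notin T$. So there is $a'\in\partial T$ within $4\delta$ of $a$. The point $a+r\nu_S(a)$ is at distance at least $r-\delta$ from $B_r(a'-r\nu_T(a'))\subset T$. Hence $\|\nu_S(a)+\nu_T(a')\|\ge2-5\delta/r$, and the two normals differ by $o(1)$.

By Lemma 8.1(b), on $\mathcal E$ the family $\hat{\mathcal Q}$ consists of boundary cubes of $S$ and includes every cube that meets $S\triangle T$. For $Q\in\hat{\mathcal Q}$, (G2) applies to both sets in direction $u_Q$. In $Q$-coordinates they are locally $\{y\le\phi(x)\}$ and $\{y\le\psi(x)\}$. Both gradients are $C$-Lipschitz, (4) holds, and
$$\sup_I|\phi-\psi|\le C\Lambda^2,\qquad\int_I|\phi-\psi|\ge n\,\mu(Q\cap(S\triangle T)).\tag{8}$$

*Step 2: the mean.* Let $\Delta w(x,y)=w(x,y)-w(x,y-\lambda)$. Let $P_h$ be the orthogonal projection in $L^2(dx\,dy)$ onto the span of the indicators of the cubes of $\mathcal D_h$. Define
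$$q(w)=\sum_{h\in\mathcal H}h\,\|P_h\Delta w\|_2^2,\tag{9}$$
and write $q_Q$ for this form computed in $Q$-coordinates. By independence of the blocks,
$$\mathbb E_0U_n=\sum_{Q\in\hat{\mathcal Q}}q_Q(\mathbb I_S-\mathbb I_T+R_Q),\qquad R_Q=\Big(\frac f{\hat f(c_Q)}-1\Big)\mathbb I_S-\Big(\frac g{\hat g(c_Q)}-1\Big)\mathbb I_T.$$

Since $\ell=o(b)$, Lemma 8.1(c) gives $|\Delta R_Q|\le Cb\log n$ on $W$. Outside the two strips of height $\lambda$ above the graphs, (F) gives $|\Delta R_Q|\le C\lambda\ell^2$. Therefore
$$q_Q(R_Q)\le C\sqrt\eta\,\lambda\,b^2\log^2n=C\eta\Lambda^4b^2=o(\eta^2).$$
The last step uses $\frac2{d+2}>\frac{2(d-1)}{(d+1)(d+6)}$. Under $H_0$ we conclude that $\mathbb E_0U_n=o(s_n)$.

Suppose now that $d_\mu(S,T)\ge C_\alpha\rho_n$. By Markov's inequality, with probability at least $1-\alpha/4$ the boundary cubes with $Z_Q\le z_0$ contain at least half of the volume of $S\triangle T$. Apply Lemma 8.2 and (8) to those among them that meet $S\triangle T$. This gives
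$$\sum_{Q\in\hat{\mathcal Q}}q_Q(\mathbb I_S-\mathbb I_T)\ge J\big(\eta\,n\,d_\mu(S,T)/8-CN\eta^2\big)\ge(C_\alpha/8-C)s_n.$$
Since $q(w+R)\ge q(w)/2-q(R)$, on this event
$$\mathbb E_0U_n\ge(C_\alpha/16-C)s_n,\tag{10}$$
where $C$ does not depend on $C_\alpha$.

*Step 3: the variance.* Regard $(\mathcal X^i,\mathcal Y^i)$ as a counting measure $\mathcal N_i$ on two copies of $\mathbb R^d$, each carrying the measure $m=n\mu$. Its mean has density $F=(f,g)$ with respect to $m$, and $\operatorname{Var}\int\varphi\,d\mathcal N_i\le f_1\int\varphi^2dm$.

We have $U_n=\iint k\,d\mathcal N_1d\mathcal N_2$, where $k$ is the kernel of the positive operator $G=\sum_{Q\in\hat{\mathcal Q}}G_Q$ on $L^2(m)$ given by
$$G_Q=V_Q^*\Big(\sum_{h\in\mathcal H}hP_h\Big)V_Q,\qquad V_Q(\varphi_1,\varphi_2)=\Delta\Big(\frac{\varphi_1}{\hat f(c_Q)}-\frac{\varphi_2}{\hat g(c_Q)}\Big).$$
The change to $Q$-coordinates is an isometry, so $\|V_Q\|\le C$.

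The kernel of $G_Q$ is supported within $C\ell$ of $c_Q$. So $\hat{\mathcal Q}$ splits into a bounded number of classes, within each of which these supports are disjoint. This gives $\|G\|\le C$. The ranges of the $P_h$ are nested, so $\operatorname{tr}(P_hP_{h'})\le C\max(h,h')^{-d}$. Using (1), the Hilbert–Schmidt norm satisfies
$$\|G\|_{HS}^2\le CN\sum_{h,h'\in\mathcal H}\frac{hh'}{\max(h,h')^d}\le CN\sum_{h\in\mathcal H}h^{2-d}\le CNJ\eta^{(2-d)/2}\le Cs_n^2.$$
Centre the two measures and apply (2). Since $\|GF\|^2\le\|G\|\langle F,GF\rangle$, we obtain
$$\operatorname{Var}_0U_n\le C\|GF\|^2+C\|G\|_{HS}^2\le C\,\mathbb E_0U_n+Cs_n^2.$$

*Step 4: conclusion.* Under $H_0$, Chebyshev's inequality bounds the probability of rejection by $C/t^2+o(1)$. This proves (a) for large $t$. Fix such a $t$, and take $C_\alpha$ so large that the right side of (10) exceeds both $2ts_n$ and $C_\alpha s_n/32$. The probability of acceptance is then at most $\alpha/4+C/C_\alpha^2+o(1)$. Increasing $C_\alpha$ proves (b). ∎

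### Proofs of Theorems 5.1 and 5.2

We combine the second moment method (Ingster and Suslina, 2003) with moment matching (Lepski et al., 1999). The difference between the supports is hidden behind a random component that they share, an idea also found in closeness testing for discrete distributions (Chan et al., 2014). Here that component is a local displacement and tilt of the boundary.

*Step 1: the sets.* Choose $R>r$ with $f_0<(w_dR^d)^{-1}<f_1$. The top of $B_R[0]$ is the graph of $G(x)=(R^2-\|x\|^2)^{1/2}$. Place $N'\asymp N$ disjoint cubes $x_i+\ell[-2,2]^{d-1}$, called *patches*, in $\{\|x\|\le R/2\}$. Over the $i$-th patch use the coordinates
$$(x,y)\longmapsto\big(x_i+\ell x,\ G(x_i+\ell x)+\kappa\ell^2y\big),$$
whose Jacobian is $\kappa/n$.

In each patch, we replace the boundary $y=0$ by the graph of a smooth function with support in $(-2,2)^{d-1}$ and uniformly bounded $C^2$ norm. If $\kappa$ is a small constant, all principal curvatures of the new body lie in $(0,1/r)$. It is then convex, and it satisfies (R) by Blaschke's rolling theorem. Its volume tends to $w_dR^d$, so its uniform density belongs to $\mathcal F$.

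We may replace the samples by independent Poisson processes of intensity $2f_1n$ on $S$ and $T$. Indeed, with probability $1-o(1)$ each process has at least $n$ points, and $n$ of them chosen at random form a uniform sample. In patch coordinates the intensity is the constant $\tau=2f_1\kappa$.

*Step 2: the priors.* Fix an integer $M\ge1$. On $\{0,\dots,M\}$ put $\beta(j)=2^{-M}\binom Mj$ and $\sigma(j)=(-1)^j\beta(j)$. For $\epsilon=\pm1$,
$$\pi_\epsilon=\beta\otimes\beta+\epsilon\,\sigma\otimes\sigma$$
is a probability law.

Fix a smooth $\chi$ with support in $(-2,2)^{d-1}$, with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^{d-1}$. Fix a smooth $\omega\not\equiv0$ with support in $(0,1)^{d-1}$, with $|\omega|\le1$ and $\int\omega=0$.

In this proof $\eta=k^{-2}$, for a large integer $k$ to be chosen. Divide $[0,1]^{d-1}$ into $k^{d-1}$ cubes $I_j$ with lower corners $t_j$, and put $\omega_j(x)=\omega(k(x-t_j))$. Write $v=\eta^{(d+1)/2}$, so that $k^{d-1}v=\eta$.

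The boundaries $\phi$ of $S$ and $\psi$ of $T$ are drawn independently from patch to patch. With probability $1/2$, both equal $\phi^*=2d\chi$. Otherwise,
$$\phi=a_\vartheta+\eta\sum_j\xi_j\omega_j,\qquad\psi=a_\vartheta+\eta\sum_j\zeta_j\omega_j,\qquad a_\vartheta(x)=\chi(x)\langle\vartheta,(1,x)\rangle.$$
Here $\vartheta$ is uniform on $[0,1]^d$, and the pairs $(\xi_j,\zeta_j)$ are i.i.d. with law $\pi_\epsilon$, independently of $\vartheta$. These functions have bounded $C^2$ norm and lie below $\phi^*$. Also $\int\phi=\int\psi$, so both priors are carried by $\mathcal U$.

*Step 3: the distance between the mixtures.* Let $\mathbb P_\epsilon$ be the mixed law of the two processes over one patch. We show that
$$\chi^2(\mathbb P_{-1},\mathbb P_1)\le C\eta^{d+2}\int_0^{C/\sqrt\eta}(1+s)^{d+1-4M}\,ds.\tag{11}$$

Let $\mathbb P^*$ be the law for $\phi=\psi=\phi^*$. The likelihood of $(\phi,\psi)$ with respect to $\mathbb P^*$ is
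$$\mathcal L=\exp\Big(\tau\int(2\phi^*-\phi-\psi)\Big)\,\mathbb I\{\text{each process lies below its graph}\}.$$
Let $\bar{\mathcal L}_\epsilon$ be its average over $(\vartheta,\xi,\zeta)$. The density of $\mathbb P_\epsilon$ is $(1+\bar{\mathcal L}_\epsilon)/2\ge1/2$, so
$$\chi^2(\mathbb P_{-1},\mathbb P_1)\le\tfrac12\,\mathbb E^*(\bar{\mathcal L}_1-\bar{\mathcal L}_{-1})^2.$$

For two parameter values, the second marked with primes,
$$\mathbb E^*\mathcal L\mathcal L'=\exp\Big(\tau\int(2\phi^*-\phi\vee\phi'-\psi\vee\psi')\Big).$$
Put $A=a_\vartheta-a_{\vartheta'}$. Since $\phi\vee\phi'=\phi'+(\phi-\phi')_+$ and $\int\omega=0$, this equals
$$\Omega(\vartheta,\vartheta')\prod_jE_j(\xi_j-\xi_j')\,E_j(\zeta_j-\zeta_j'),$$
where $0<\Omega\le C$ and
$$E_j(s)=\exp\Big(-\tau\int_{I_j}\big[(A+\eta s\omega_j)_+-A_+\big]\Big).$$

Let $e_j^{00},e_j^{10},e_j^{01},e_j^{11}$ be the integrals of $E_j(\xi-\xi')$ against $\beta\otimes\beta$, $\sigma\otimes\beta$, $\beta\otimes\sigma$ and $\sigma\otimes\sigma$. We have $|E_j-1|\le Cv$ on $[-M,M]$, and $\sigma$ has total mass zero. So the first integral is $1+O(v)$ and the other three are $O(v)$. Averaging the $j$-th factor over $\pi_\epsilon\otimes\pi_{\epsilon'}$ gives
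$$F_j(\epsilon,\epsilon')=(e_j^{00})^2+\epsilon(e_j^{10})^2+\epsilon'(e_j^{01})^2+\epsilon\epsilon'(e_j^{11})^2.$$
Regard $F_j$ as a polynomial on $[-1,1]^2$. Any product of distinct $F_j$ is bounded there by $(1+Cv)^{k^{d-1}}\le C$. Hence
$$\begin{aligned}\mathbb E^*(\bar{\mathcal L}_1-\bar{\mathcal L}_{-1})^2&=\mathbb E_{\vartheta,\vartheta'}\Big[\Omega\int_{[-1,1]^2}\partial_\epsilon\partial_{\epsilon'}\prod_jF_j\,d\epsilon\,d\epsilon'\Big]\\&\le C\sum_j\mathbb E_{\vartheta,\vartheta'}(e_j^{11})^2+C(k^{d-1}v^2)^2.\end{aligned}$$
The last term is $C\eta^{d+3}$, which is absorbed in (11).

On $I_j$ the function $A$ is affine. Write $A(t_j+p/k)=\eta(a+\langle\Gamma,p\rangle)$ for $p\in[0,1]^{d-1}$. The density of $\vartheta-\vartheta'$ is at most one. So $(a,\Gamma)$ has density at most $\eta\cdot\eta^{(d-1)/2}=v$, and $\|\Gamma\|\le C/\sqrt\eta$. Apply Lemma 8.3, integrate over $a$, and use polar coordinates for $\Gamma$. This gives
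$$\mathbb E_{\vartheta,\vartheta'}(e_j^{11})^2\le Cv^3\int_0^{C/\sqrt\eta}(1+s)^{3-4M}s^{d-2}\,ds.$$
Since $k^{d-1}v^3=\eta^{d+2}$, (11) follows.

The patches are independent, so the $\chi^2$ divergence between the complete mixtures is $(1+\chi^2(\mathbb P_{-1},\mathbb P_1))^{N'}-1$.

*Step 4: separation.* The distance $d_\mu(S,T)$ is the sum over patches of $(\kappa/n)\int|\phi-\psi|$. These terms are i.i.d. and at most $C\eta/n$. Therefore
$$d_\mu(S,T)=\frac{\kappa N'\eta\|\omega\|_1}{2n}\big(m_\epsilon+o_P(1)\big),\qquad m_\epsilon=\int|\xi-\zeta|\,d\pi_\epsilon.\tag{12}$$
The factor in front is of order $\eta\ell^2$. From $|\xi-\zeta|=\int(\mathbb I_{\xi\le t}-\mathbb I_{\zeta\le t})^2dt$ we get
$$m_{-1}-m_1=4\int\sigma((-\infty,t])^2\,dt>0.$$

*Step 5: testing.* Take $M=1$. Under $\pi_1$ we have $\xi=\zeta$, so $S=T$. The bound (11) is $C\eta^4\log(1/\eta)$ if $d=2$, and $C\eta^{(d+6)/2}$ if $d\ge3$. Choose $k$ so that $\eta\ell^2\sim c\rho_n$. For small $c$, the total variation distance between the mixtures is at most $\alpha/2$. By (12), the prior with $\epsilon=-1$ gives probability $1-o(1)$ to $H_1(c_\alpha\rho_n)$ for some $c_\alpha>0$. This proves Theorem 5.2.

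*Step 6: estimation.* Take $M=d$, so that the integral in (11) is bounded. Choose $k$ so that $\eta\sim cN^{-1/(d+2)}$, with $c$ small enough to make the total variation distance at most $1/4$.

The common value $\mu(S)=\mu(T)$ has the same law under both priors. Its standard deviation is $O(\sqrt N/n)=o(\eta\ell^2)$. Moreover,
$$\mu(S\setminus T)=\mu(S)-\mu(S\cap T)=\mu(S\cup T)-\mu(S)=\tfrac12d_\mu(S,T).$$
By (12), under the two priors $\theta$ lies within $o_P(\eta\ell^2)$ of two numbers whose difference is of order $\eta\ell^2\asymp n^{-3/(d+2)}$. Choosing the number closer to $\tilde\theta$ is a test between the priors, and its average error is at least $3/8-o(1)$. This proves Theorem 5.1. ∎

### Proof of Proposition 5.3

Parts (a) and (b) of Lemma 8.1 do not use the Lipschitz condition. So the volume bound in (3) still holds, and it gives the first claim.

For the second, use the patches of Step 1 above with $\ell$ replaced by $\ell'=\ell n^{-\gamma/3}$. Let $D_i$ be the region $0<y\le\chi(x)$ over the $i$-th patch. Let $f$ be uniform on $B_R[0]\cup\bigcup_iD_i$, and let $g$ be proportional to $\mathbb I_{B_R[0]}+\sum_it_i\mathbb I_{D_i}$, with $t_i\in\{0\}\cup[1,1+c]$. For small $c$, these densities are admissible.

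Take the divided difference of order $M$ at $0$ and $M$ distinct points of $[1,1+c]$. It is a signed measure that annihilates polynomials of degree less than $M$ and has an atom at $0$. Its normalized positive and negative parts are two laws with equal moments of order less than $M$, and exactly one of them charges $0$.

Draw the $t_i$ independently from either law. In one case $S=T$. In the other, $d_\mu(S,T)\ge c\ell'^2\gg n^{-2/(d+1)-\gamma}$ with probability tending to one.

Poissonize as before, using $2f_1n$ times the unnormalized densities. Only the counts of the second process in the $D_i$ are informative. They have means $at_i$, with $a=O(n^{-\gamma})$. Expanding the Poisson probabilities in powers of $a$ shows that the two mixed laws of each count are at total variation distance $O(a^M)$. The number of patches is polynomial in $n$, so for large fixed $M$ the total distance tends to zero. ∎

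## 8. Auxiliary results

The first lemma controls the pilot estimators cube by cube, which avoids a logarithmic loss. For a boundary cube $Q$, let $a_Q$ be the point of $\partial S$ nearest to $c_Q$, and put $\nu_Q=\nu(a_Q)$.

**Lemma 8.1.** *For each boundary cube there is a function $Z_Q\ge1$ of $\mathcal X^0$ such that $\mathbb P(Z_Q>t)\le2^{d-1}e^{-f_0t}$ for $1\le t\le\Lambda$. There is an event determined by $\mathcal X^0$, of probability at least $1-Cn^{-10}$, on which all $Z_Q\le\Lambda$ and the following statements hold.*

*(a) $\|u_Q-\nu_Q\|\le CZ_Q\ell$ and $\|p_Q-a_Q\|\le CZ_Q\ell^2$.*

*(b) Every $z\in S\setminus\hat S$ lies in a boundary cube $Q$, and $|\langle z-a_Q,\nu_Q\rangle|\le CZ_Q\ell^2$. Moreover, $d_H(S,\hat S)$ and $d_H(\partial S,\partial\hat S)$ are at most $C\Lambda\ell^2$.*

*(c) $|\hat f(z')-f(z)|\le Cb\log n$ whenever $z\in S$ and $\|z'-z\|\le b$.*

*Proof.* Use orthonormal coordinates $(x,y)$ with origin $a_Q$ and last axis $\nu_Q$. Then $c_Q=(0,s)$ with $|s|\le2\ell$. By (G1), there is $C_0$ such that, within $B_{2K\ell}(a_Q)$,
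$$\{y\le-C_0\ell^2\}\subset S\subset\{y\le C_0\ell^2\}.$$
Let $Z_Q$ be the least $t\ge1$, possibly infinite, for which each of the $2^{d-1}$ boxes
$$\{5\ell\le\epsilon_ix_i\le6\ell\text{ for all }i\}\times[-(C_0+t)\ell^2,-C_0\ell^2],\qquad\epsilon\in\{\pm1\}^{d-1},$$
meets $\mathcal X^0$. For $t\le\Lambda$ each box lies in $S$ and has volume $t/n$. This gives the tail bound.

The event is defined by three requirements:

- all $Z_Q\le\Lambda$;
- every point of $S$ is within $\ell/4$ of $\mathcal X^0$;
- every histogram value is within $b\log n$ of its mean.

By (G1), (G3), Bernstein's inequality and a union bound, it fails with probability at most $Cn\,e^{-c\log^2n}$. We work on this event.

Let $z=(x,y)$ satisfy $\|x\|\le\ell$ and $\|z\|\le3\ell$, and let $u=(u',u_d)$ be a unit vector. Put $\tau_Q=(C_0+Z_Q)\ell^2$. The box whose signs agree with those of $u'$ contains a pilot point $X$ with
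$$\langle X-z,u\rangle\ge4\ell\|u'\|-yu_d-\tau_Q.\tag{13}$$
If $u_d\le0$, the point $10\ell u-C_0\ell^2\nu_Q$ is in $S$. A pilot point $X$ within $\ell/4$ of it satisfies
$$\langle X-z,u\rangle\ge6\ell.\tag{14}$$
In both cases $\|X-z\|\le K\ell$.

(a) We have $M_Q(\nu_Q)\le C_0\ell^2-s\le3\ell$. By (14) with $z=c_Q$, the minimizer $u_Q=(u',u_d)$ has $u_d>0$. By (13),
$$4\ell\|u'\|-su_d-\tau_Q\le M_Q(u_Q)\le\tau_Q-s.$$
Since $1-u_d\le\|u'\|$ and $|s|\le2\ell$, this gives $\|u'\|\le\tau_Q/\ell$ and $|M_Q(u_Q)+s|\le\tau_Q$. Both claims follow, because $p_Q-a_Q=s(\nu_Q-u_Q)+(M_Q(u_Q)+s)u_Q$.

(b) A point $z$ belongs to $\hat S$ if, for every unit $u$, some pilot point $X$ satisfies
$$\|X-z\|\le K\ell\quad\text{and}\quad\langle X-z,u\rangle\ge K^2\ell^2/r.\tag{15}$$
To see this, suppose that $z\in B_r(o)$ and that this ball contains no pilot point. Then $\|o-z\|\ge r-K\ell\ge r/2$. Taking $u$ in the direction of $o-z$ gives $\|X-o\|^2\le\|z-o\|^2<r^2$, a contradiction.

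If $z\in S$ is not in a boundary cube, then $z+\ell u\in S$ for all $u$, and (15) holds. Let instead $z=(x,y)$ lie in a boundary cube $Q$, with $y\le-\tau_Q-K^2\ell^2/r$. For $u_d\le0$, (15) follows from (14). For $u_d>0$, the right side of (13) is at least $|y|(\|u'\|+u_d)-\tau_Q\ge|y|-\tau_Q$, so (15) holds again. This proves the first assertion.

It follows that $\hat S$ contains every point of $S$ farther than $C\Lambda\ell^2$ from $\partial S$. Together with $\hat S\subset S$ and (R), this gives both Hausdorff bounds.

(c) By (G1), $z$ lies in a closed ball of radius $b$ contained in $S$. The histogram cube containing the centre of that ball lies in $S\cap B_{3b}[z']$, so its mean value is at least $f(z)-4Lb$. Every cube in $B_{3b}[z']$ has mean value at most $f(z)+4Lb$. The third requirement on the event now gives (c). ∎

The second lemma shows that the form (9) controls the volume between two smooth graphs.

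**Lemma 8.2.** *Let $\phi,\psi$ have $C$-Lipschitz gradients on $I$, with $|\phi|+\|\nabla\phi\|\le H-1$ and $|\phi-\psi|\le C\Lambda^2$. Put $w=\mathbb I\{y\le\phi(x)\}-\mathbb I\{y\le\psi(x)\}$ and $m=\int_I|\phi-\psi|$. With $\eta$ as in Section 4 and $n$ large,*
$$q(w)\ge J(\eta m/4-C\eta^2).$$

*Proof.* Let $u=\phi-\psi$, and let $u_h$ be obtained by averaging $u$ over the dyadic cubes of side $h$. Write $|R|$ for the volume of a cube $R\subset I$. If $R$ has side $t$, comparing $u$ with its tangent plane at the centre of $R$ gives
$$\sup_R\|\nabla u\|\le C\Big(\frac1{t|R|}\int_R|u|+t\Big).\tag{16}$$
With $R=I$, this shows that both gradients are bounded by $\gamma=C(1+m)\le C\Lambda^2$. With dyadic cubes of side $2^jh$, it gives $\int_I|u-u_h|\le C2^{-j}m+C2^jh^2$. Taking $j$ to be a large constant, we get
$$\int_I|u_h|\ge m/2-C\eta\qquad(h\in\mathcal H).\tag{17}$$

Let $h_0=\max\mathcal H\ge\sqrt\eta/2$, and fix a dyadic cube $R\subset I$ of side $h_0$. On $R$, both $\phi$ and $\psi$ oscillate by at most $C\gamma h_0=o(\lambda)$. We claim that the cells above $R$ contribute to $q(w)$ at least
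$$\sum_{h\in\mathcal H}\int_R\big(\eta|u_h|-C\gamma\eta^2\big).\tag{18}$$

Suppose first that $\sup_R|u|>\lambda/2$. Then $u$ has constant sign on $R$. Let $y_0$ be a value of $\phi$ on $R$. If $u>0$, then $\Delta w=-1$ for $y-y_0\in[2\lambda/3,5\lambda/6]$. If $u<0$, the same holds for $y-y_0\in[\lambda/6,\lambda/3]$. These bands lie in $W$. So the scale $h_0$ alone contributes at least $|R|h_0\lambda/7\ge|R|\eta\Lambda^3/14$. This exceeds (18), because $|u|\le C\Lambda^2$ and $J=o(\Lambda)$.

Suppose next that $\sup_R|u|\le\lambda/2$. Fix $h\in\mathcal H$ and a column of cells of side $h$ above $R$. In this column, $w$ is supported by a stack of consecutive cells of $W$ with total height at most $|u_h|+C\gamma h<\lambda$. On the stack $\Delta w=w$, and the integral of $w$ is $h^{d-1}u_h$. By the Cauchy–Schwarz inequality and $h\ge\eta$, the column contributes at least
$$h^{d-1}\frac{h\,u_h^2}{|u_h|+C\gamma h}\ge h^{d-1}\frac{\eta\,u_h^2}{|u_h|+C\gamma\eta}\ge h^{d-1}\big(\eta|u_h|-C\gamma\eta^2\big).$$
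Summing over columns and scales proves (18).

Finally, sum (18) over $R$ and use (17). The term $Cm\eta^2$ that comes from $\gamma$ is at most $\eta m/4$ for large $n$. ∎

The last lemma quantifies how a random tilt hides the oscillations of the boundary.

**Lemma 8.3.** *Let $\omega,\sigma,M,\tau$ be as in the proofs of Theorems 5.1 and 5.2. Let $a\in\mathbb R$, $\Gamma\in\mathbb R^{d-1}$ and $0<v\le1$, with $v\|\Gamma\|\le1$. Put $E(s)=e^{-\tau v\Phi(s)}$, where*
$$\Phi(s)=\int\big[(a+\langle\Gamma,p\rangle+s\omega(p))_+-(a+\langle\Gamma,p\rangle)_+\big]\,dp.$$
*Then*
$$\Big|\iint E(\xi-\xi')\,d\sigma(\xi)\,d\sigma(\xi')\Big|\le Cv(1+\|\Gamma\|)^{1-2M}\,\mathbb I\{|a|\le M+\sqrt d\,\|\Gamma\|\}.$$

*Proof.* Up to a constant factor, the double integral is the finite difference of order $2M$ of $E$ on $\{-M,\dots,M\}$.

If $|a|>M+\sqrt d\,\|\Gamma\|$, both arguments of the positive part have the sign of $a$ for $p\in[0,1]^{d-1}$ and $|s|\le M$. Since $\int\omega=0$, we get $\Phi=0$ on $[-M,M]$, and the difference vanishes. For bounded $\|\Gamma\|$, the claim follows from $|E-1|\le Cv$.

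Now let $\|\Gamma\|\ge2M\sup\|\nabla\omega\|$, and put $e=\Gamma/\|\Gamma\|$. Write $\Phi(s)=\|\Gamma\|\Psi(s/\|\Gamma\|)$, so that
$$\Psi'(t)=\int\omega(p)\,\mathbb I\big\{a/\|\Gamma\|+\langle e,p\rangle+t\omega(p)>0\big\}\,dp.$$
For $|t|\le M/\|\Gamma\|$, the expression inside the indicator increases at rate at least $1/2$ along every line parallel to $e$. On each such line it therefore defines a half-line. By the implicit function theorem, the endpoint is a smooth function of $t$, with derivatives bounded in terms of $\omega$ alone. Hence $|\Psi^{(i)}|\le C$, and $|\Phi^{(i)}|\le C\|\Gamma\|^{1-i}$ on $[-M,M]$, for $1\le i\le2M$. The chain rule gives
$$|E^{(2M)}|\le C\|\Gamma\|^{-2M}\sum_{j=1}^{2M}(v\|\Gamma\|)^j\le Cv\|\Gamma\|^{1-2M},$$
and this bounds the finite difference. ∎
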